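\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\down}{^\downarrow}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{Low-Rank Prediction and the Looseness of the Max Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the tightest convex relaxation of $n\times n$ matrices of rank $r$ and bounded entries with the standard one, a max-norm ball intersected with an entrywise box. We show that the gap between them is $\Theta(\min\{\sqrt r,\sqrt{\log n}\})$ for all $r\le n^{1/100}$. We also determine, up to universal constants, the minimax rate of rank-$r$ prediction with absolute loss under {\em every} sampling distribution. Despite its looseness, the standard relaxation always attains this rate.
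\end{abstract}

\section{Introduction}
\label{sec:intro}

In collaborative filtering and matrix completion, a rank constraint on $X\in\R^{n\times n}$ is commonly replaced by a constraint on the {\em max norm},\footnote{We write $|\cdot|$ for the Euclidean norm, $\|X\|_\infty=\max_{ij}|X_{ij}|$ and $\ip XY=\sum_{ij}X_{ij}Y_{ij}$. Logarithms are natural, $n\ge2$ and $1\le r\le n$.}
\[
\|X\|_{\max}:=\min\Big\{\max_i|a_i|\cdot\max_j|b_j| \;:\; X_{ij}=\ip{a_i}{b_j}\ \text{for all } i,j\Big\}.
\]
For rank one, this substitution has a strong justification. By Grothendieck's inequality, the unit ball of the max norm is within a factor of two of the convex hull of rank-one matrices with entries in $[-1,1]$. No convex constraint, tractable or not, can therefore be much better. Applications, however, call for ranks larger than one, and there the same argument loses a factor of $\sqrt r$.

\paragraph{Low rank + bounded entries.}
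The class we would like to learn is
\[
\cS_r:=\big\{X \,\big|\, \rank X\le r,\ \|X\|_\infty\le1\big\}.
\]
Its members have max norm at most $\sqrt r$, which gives the chain
\[
\cS_r\ \subseteq\ \cC_r:=\conv(\cS_r)\ \subseteq\
\cM_r:=\big\{X\,\big|\,\|X\|_{\max}\le\sqrt r,\ \|X\|_\infty\le1\big\}.
\]
The set $\cM_r$ has a semidefinite representation and is a standard surrogate for $\cS_r$ \cite{cz13,cz16}. Every convex surrogate must contain $\cC_r$. How much is lost by using $\cM_r$? The question has a geometric form, namely whether $\cM_r$ lies in a constant multiple of $\cC_r$. It also has a statistical form, namely whether there is a sampling distribution on which some other method, convex or not, competes with $\cS_r$ at a better rate.

\paragraph{Two gaps.}
Let $\Gamma(n,r)$ be the smallest number with $\cM_r\subseteq\Gamma(n,r)\,\cC_r$. In Section \ref{sec:gap} we prove that
\[
\Gamma(n,r)\ \asymp\ \min\big\{\sqrt r,\sqrt{\log n}\big\}\qquad\text{for all } r\le n^{1/100}.
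\]
Thus the guarantee for rank one does not extend to higher ranks. When $r\le\log n$, the factor $\sqrt r$ given by Grothendieck's inequality is already of the right order, although that bound makes no use of the entrywise constraint.

The statistical gap behaves differently. In Section \ref{sec:learning} we give an explicit formula for the minimax excess absolute loss relative to $\cS_r$. It holds up to universal constants for every sampling distribution, sample size, rank and dimension. Empirical risk minimization over $\cM_r$ attains it without knowing the distribution.

\paragraph{Related Work}
The max norm was brought to collaborative filtering in \cite{srj}. Srebro and Shraibman \cite{ss} bounded its Rademacher complexity, which yields excess risk $O(\sqrt{rn/m})$ from $m$ samples under any distribution. Weighted trace norms give the same rate up to a logarithm \cite{fsss}. This rate is optimal for uniform sampling, but it can be far from optimal for other distributions. Guarantees for squared and one-bit losses appear in \cite{fs,cz13,cz16}. The matching lower bounds in \cite{cz13,cz16} concern the relaxed class under nearly uniform sampling. We are not aware of an earlier characterization that holds for each distribution.

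On the geometric side, our upper bound on $\Gamma$ is the usual random projection argument, as in \cite{lmss,ls}, and the contribution is the lower bound. Larsen and Nelson \cite{ln} and Alon and Klartag \cite{ak} showed, by counting, that random projection is optimal for approximating inner products by a {\em single} low-rank matrix. Such results do not bound $\Gamma$, since a convex combination may use arbitrarily many matrices, none of which needs to be accurate. The rank-constrained Grothendieck inequalities of \cite{bov} do hold with a bounded constant, but they concern inner products of unit vectors, a much smaller class than $\cS_r$.

\section{The Bounded-Rank Norm}
\label{sec:def}

The set $\cC_r$ is a symmetric convex body, so it is the unit ball of a norm.

\begin{definition}
The {\em bounded-rank norm} of $X\in\R^{n\times n}$ is
\[
\|X\|^{br}_r:=\min\Big\{\sum_l\|M_l\|_\infty \;:\; \rank M_l\le r,\ \sum_l M_l=X\Big\}.
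\]
\end{definition}

Equivalently, $\|X\|_r^{br}$ is the least value of $\E\|M\|_\infty$ over random matrices $M$ with $\rank M\le r$ and $\E M=X$. One direction is Jensen's inequality, and the other follows by sampling from a convex combination. The norm therefore measures how large the entries of an unbiased rank-$r$ sketch of $X$ have to be, when the sketch may depend on $X$ in any way.

The norm with unit ball $\cM_r$ is
\[
\|X\|_r^{mx}:=\max\Big\{\|X\|_\infty,\ \frac{\|X\|_{\max}}{\sqrt r}\Big\},
\]
and $\Gamma(n,r)$ is the largest value of $\|X\|^{br}_r/\|X\|^{mx}_r$.

\subsection{The Dual Norm}

A linear function has the same maximum over a set and over its convex hull. Hence
\begin{equation}\label{eq:dual}
\|Y\|^{br^*}_r=\max_{M\in\cS_r}\ip MY,
\qquad\text{and}\qquad
\|X\|^{br}_r\ \ge\ \frac{\ip XY}{\|Y\|^{br^*}_r}\quad\text{for all }Y\neq0.
\end{equation}
To bound $\Gamma$ from below, we need a matrix $Y$ that has a large inner product with some member of $\cM_r$ and a small one with all of $\cS_r$.

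\subsection{Standard Tools}

We use the following four results.

\begin{itemize}
\item[(A)] {\em John's theorem} (see \cite{lmss}). Every $M\in\cS_r$ can be written as $M_{ij}=\ip{a_i}{b_j}$ with $a_i,b_j\in\R^r$, $|a_i|\le1$ and $|b_j|\le\sqrt r$.

\item[(B)] {\em Grothendieck's inequality} (see \cite{ss}). If $\|X\|_{\max}\le1$, then $X$ belongs to $2\conv\{xy^\top: x,y\in\{\pm1\}^n\}$.

\item[(C)] {\em The $\epsilon$-net theorem} \cite{behw}, applied to unions of two halfspaces. There is a universal constant $C_0$ with the following property. Let $0<\delta<1/2$, and let $c_1,\dots,c_q$ be $q\ge C_0r/\delta^2$ independent samples from a distribution $\mu$ on $\R^r$. With probability at least $3/4$, every $x\in\R^r$ with $\max_l|\ip x{c_l}|\le1$ satisfies $\mu\{c:|\ip xc|>1\}\le\delta$.

\item[(D)] {\em Hypercontractivity} (see \cite{od}). Let $u,v$ be uniform on $\{\pm1\}^N$, with the pairs $(u_k,v_k)$ independent and $\E u_kv_k=t\in[0,1]$. We write $\E_t$ and $\Pr_t$ for this joint law. Then $\E_t f(u)g(v)\le\|f\|_{L^{1+t^2}}\|g\|_{L^2}$ for all real functions $f,g$.
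\end{itemize}

\section{Relation to the Max Norm}
\label{sec:gap}

\begin{proposition}\label{prop:gap}
There are universal constants $c,C>0$ such that
\[
c\,\min\{\sqrt r,\sqrt{\log n}\}\ \le\ \Gamma(n,r)\ \le\ C\min\{\sqrt r,\sqrt{\log n}\}.
\]
The upper bound holds for all $r$, and the lower bound for all $r\le n^{1/100}$.
\end{proposition}

For $\log n\le r\le n^{1/100}$, this says that Gaussian projection is optimal in the worst case among all unbiased rank-$r$ sketches, including nonlinear and data-dependent ones.

\begin{proof}[{\bf Proof of the upper bound}]
Let $X\in\cM_r$. By (B), $\|X\|^{br}_r\le2\sqrt r$, so we may assume $r\ge\log n$. Write $X_{ij}=\sqrt r\,\ip{a_i}{b_j}$ with $|a_i|,|b_j|\le1$. For independent standard Gaussian vectors $\xi_1,\dots,\xi_r$, set
\[
M_{ij}=\frac1{\sqrt r}\sum_{l=1}^r\ip{\xi_l}{a_i}\ip{\xi_l}{b_j}.
\]
Then $\rank M\le r$ and $\E M=X$. The summands are independent with bounded subexponential norm. Bernstein's inequality and a union bound over the entries give $\E\|M-X\|_\infty=O(\sqrt{\log n}+\log n/\sqrt r)$. Therefore $\|X\|_r^{br}\le\E\|M\|_\infty=O(\sqrt{\log n})$.
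\end{proof}

For the lower bound, we index the rows and columns by random points of a high-dimensional cube. Sampling a geometric instance in this way is familiar from integrality gaps \cite{fesch}. Our matrix $Y$ is a truncated noise kernel. The noise operator plays a similar role in Pisier's bound on the Rademacher projection \cite{pisier}.

If a matrix were bounded on the whole cube, its average against the full noise kernel would be at most one. The difficulty is that a matrix in $\cS_r$ is defined only on the sample, and may be tailored to it. We show that low rank allows us to replace it by a function on the whole cube that is bounded with overwhelming probability, even on correlated pairs.

\subsection{The Construction}

Since $\Gamma\ge1$, we may assume that $n$ exceeds a universal constant and that $2\le r\le n^{1/100}$. Set
\begin{gather*}
\lambda=\min\Big\{\frac r4,\frac{\log n}{100}\Big\},\qquad
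t=\sqrt{\frac\lambda r}\le\frac12,\qquad
N=\lceil8r\log n\rceil,\\
D=\Big\lceil\frac{\log r}{\log(r/\lambda)}\Big\rceil\ge1,\qquad
H=\lfloor n^{1/31}\rfloor .
\end{gather*}
These parameters satisfy
\begin{equation}\label{eq:params}
t^D\sqrt r\le1,\qquad \max\big\{100,\ C_0,\ r,\ 5^\lambda,\ (N+1)^D\big\}\le H .
\end{equation}
Only the bound on $(N+1)^D$ needs comment. If $r\ge\log^2n$, then $\lambda\le\sqrt r$, so $D\le2$ and $(N+1)^D\le100r^3\le100n^{0.03}$. If $r<\log^2n$, then $D$ and $\log N$ are both $O(\log\log n)$. In either case $(N+1)^D\le H$ for large $n$.

For $u\in\{\pm1\}^N$ and $A\subseteq\{1,\dots,N\}$, let $\chi_A(u)=\prod_{k\in A}u_k$, and define
\[
\phi(u)=\big(t^{|A|/2}\chi_A(u)\big)_{|A|\le D}\in\R^F .
\]
By \eqref{eq:params}, $F\le H$ and $|\phi(u)|\le\sqrt H$. Given points $u_1,\dots,u_n$ and $v_1,\dots,v_n$ of the cube, we put
\[
X_{ij}=\frac{\sqrt r}{N}\ip{u_i}{v_j},\qquad
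Y_{ij}=\frac1{n^2}\ip{\phi(u_i)}{\phi(v_j)} .
\]
We call $K\subseteq\R^r$ {\em simple} if
\[
K=\big\{a:\ |a|\le1,\ |\ip a{c_l}|\le1\ \text{ for } l=1,\dots,H^{24}\big\}
\]
for some vectors $c_l$, not necessarily distinct, with $|c_l|\le\sqrt r$. We write $h_K(z)=\max_{a\in K}\ip az$. Below, $u$ and $v$ without subscripts are uniform on the cube, and they are independent except under $\E_t$ and $\Pr_t$.

\begin{lemma}\label{lem:sample}
The points $u_i,v_j$ can be chosen so that:
\begin{enumerate}
\item[(i)] $X\in\cM_r$;
\item[(ii)] $\ip XY\ge\sqrt\lambda-1$;
\item[(iii)] for every simple $K$ and every $W\in\R^{r\times F}$ with Frobenius norm $|W|\le H$,
\[
\frac1n\sum_{i=1}^n h_K\big(W\phi(u_i)\big)\le\E\, h_K\big(W\phi(u)\big)+1,
\]
and the same holds with $v_1,\dots,v_n$ in place of $u_1,\dots,u_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the points independently and uniformly. We show that each property fails with probability tending to zero as $n\to\infty$, uniformly in $r$.

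(i) We always have $\|X\|_{\max}\le\sqrt r$. By Hoeffding's inequality, $\Pr(|X_{ij}|>1)\le2e^{-N/(2r)}\le2n^{-4}$, and there are $n^2$ entries.

(ii) The quantity $\ip XY$ is the average of the $n^2$ terms $X_{ij}\ip{\phi(u_i)}{\phi(v_j)}$. By orthonormality of the characters, each has mean $t\sqrt r=\sqrt\lambda$. Each is at most $H^{3/2}$ in absolute value, and two terms are independent unless they share a row or a column. The variance of the average is thus at most $2H^3/n$, and Chebyshev's inequality applies.

(iii) The function $h_K(W\phi(\cdot))$ takes values in $[0,H^{3/2}]$. It is specified by at most $2H^{25}$ numbers in $[-H,H]$, namely the entries of $W$ and of the $c_l$. Round each of them toward zero to a multiple of $H^{-4}$, obtaining $\tilde W$ and $\tilde K$. This preserves the norm constraints, and it moves $W$ and each $c_l$ by at most $H^{-3}$. In particular, each of $K,\tilde K$ lies in $1+H^{-3}$ times the other. The function therefore changes pointwise by at most $H^{-3}(H^{3/2}+H^{1/2})\le1/4$.

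There are at most $(3H^5)^{2H^{25}}\le\exp(H^{26})$ rounded functions. For each, Hoeffding's inequality shows that the sample mean exceeds the expectation by more than $1/2$ with probability at most $\exp(-n/(2H^3))\le\exp(-H^{28}/2)$. A union bound completes the proof.
\end{proof}

\subsection{Bounding the Dual Norm}

\begin{lemma}\label{lem:dual}
For points as in Lemma \ref{lem:sample}, $\|Y\|^{br^*}_r\le11$.
\end{lemma}

\begin{proof}
Fix $M\in\cS_r$ and factor it as in (A).

\medskip\noindent{\em Replacing the rows.}
Apply (C) to the empirical distribution of $b_1,\dots,b_n$, with $\delta=H^{-11}$ and $q=H^{24}$. This gives a simple set $K$, whose defining vectors are among the $b_j$, such that
\begin{equation}\label{eq:few}
\frac1n\,\#\{j:\ |\ip a{b_j}|>1\}\le H^{-11}\qquad\text{for all }a\in K .
\end{equation}
Since $\|M\|_\infty\le1$, every $a_i$ lies in $K$.

The set $K$ is a symmetric convex body in $\R^r$. By the usual volume bound, it has a subset $\cN$ of size at most $5^r$ with $K\subseteq\cN+\frac12K$. It follows that $h_K(z)\le2\max_{\alpha\in\cN}\ip\alpha z$ for all $z$.

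Let $W=\frac1n\sum_jb_j\phi(v_j)^\top$, so that $|W|\le\sqrt{rH}\le H$. For each point $u$ of the cube, let $a(u)\in\cN$ maximize $\ip{\cdot}{W\phi(u)}$. Put $W'=\E\,a(u)\phi(u)^\top$, so that $|W'|\le\sqrt H$. By Lemma \ref{lem:sample}(iii),
\begin{align}
\ip MY&=\frac1n\sum_i\ip{a_i}{W\phi(u_i)}
\le\frac1n\sum_ih_K\big(W\phi(u_i)\big)\notag\\
&\le1+2\,\E\ip{a(u)}{W\phi(u)}
=1+\frac2n\sum_j\ip{b_j}{W'\phi(v_j)} .\label{eq:rows}
\end{align}

\medskip\noindent{\em Replacing the columns.}
Draw $H^8$ independent copies $\alpha_l$ of $a(u)$, and let
\[
K'=\big\{b\in\R^r:\ |b|\le\sqrt r,\ |\ip{\alpha_l}b|\le1\ \text{ for all }l\big\}.
\]
By (C) with $\delta=H^{-3}$, with probability at least $3/4$,
\begin{equation}\label{eq:rare}
\Pr_u\big(|\ip{a(u)}b|>1\big)\le H^{-3}\qquad\text{for all }b\in K'.
\end{equation}
Fix a draw for which this holds. Each $\alpha_l$ lies in $K$, so by \eqref{eq:few} the fraction of indices $j$ with $b_j\notin K'$ is at most $H^8\cdot H^{-11}=H^{-3}$. For those indices we use $\ip{b_j}{W'\phi(v_j)}\le H^{3/2}$ and $h_{K'}\ge0$.

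The set $K'/\sqrt r$ is simple and $|\sqrt r\,W'|\le H$, so Lemma \ref{lem:sample}(iii) applies to $h_{K'}(W'\phi(\cdot))$. Let $b(v)\in K'$ maximize $\ip\cdot{W'\phi(v)}$. Then
\begin{equation}\label{eq:cols}
\frac1n\sum_j\ip{b_j}{W'\phi(v_j)}
\le1+\frac1n\sum_jh_{K'}\big(W'\phi(v_j)\big)
\le2+\E\ip{b(v)}{W'\phi(v)} .
\end{equation}

\medskip\noindent{\em Passing to correlated points.}
Let $\hat a(A)=\E\,a(u)\chi_A(u)$ and $\hat b(A)=\E\,b(v)\chi_A(v)$. Then
\[
\E\ip{b(v)}{W'\phi(v)}=\sum_{|A|\le D}t^{|A|}\ip{\hat a(A)}{\hat b(A)} .
\]
The same sum over all sets $A$ equals $\E_t\ip{a(u)}{b(v)}$. By the Cauchy--Schwarz inequality and Parseval's identity, the terms with $|A|>D$ total at most $t^D\sqrt r\le1$ in absolute value. Since $|\ip{a(u)}{b(v)}|\le\sqrt r$ everywhere,
\begin{equation}\label{eq:corr}
\E\ip{b(v)}{W'\phi(v)}\le1+\E_t\ip{a(u)}{b(v)}\le2+\sqrt r\,P,
\end{equation}
where $P=\Pr_t(|\ip{a(u)}{b(v)}|>1)$.

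To bound $P$, we use the principle that a short message about $u$ reveals little about a weakly correlated $v$ \cite{ag}. For $\alpha\in\cN$, let
\[
p_\alpha=\Pr(a(u)=\alpha),\qquad s_\alpha=\Pr\big(|\ip\alpha{b(v)}|>1\big).
\]
Averaging \eqref{eq:rare} over $b=b(v)$ gives $\sum_\alpha p_\alpha s_\alpha\le H^{-3}$. Let $\theta=t^2/(1+t^2)<1/2$. Applying (D) to indicator functions, and then the Cauchy--Schwarz and H\"older inequalities, we obtain
\[
P\le\sum_{\alpha\in\cN}p_\alpha^{1-\theta}s_\alpha^{1/2}
\le\Big(\sum_\alpha p_\alpha^{1-2\theta}\Big)^{1/2}\Big(\sum_\alpha p_\alpha s_\alpha\Big)^{1/2}
\le|\cN|^{\theta}H^{-3/2}.
\]
Now $|\cN|^\theta\le5^{rt^2}=5^\lambda\le H$, so $\sqrt r\,P\le1$. Combining \eqref{eq:rows}, \eqref{eq:cols} and \eqref{eq:corr} yields $\ip MY\le1+2(2+3)=11$.
\end{proof}

\begin{proof}[{\bf Proof of the lower bound in Proposition \ref{prop:gap}}]
By \eqref{eq:dual} and Lemmas \ref{lem:sample} and \ref{lem:dual},
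\[
\Gamma(n,r)\ge\max\Big\{1,\frac{\sqrt\lambda-1}{11}\Big\}\ge\frac{\sqrt\lambda}{12}
\ge\frac1{120}\min\{\sqrt r,\sqrt{\log n}\}.\qedhere
\]
\end{proof}

\section{Learning under an Arbitrary Distribution}
\label{sec:learning}

We observe $m$ independent examples $(i_s,j_s,y_s)$. The position $(i,j)$ is drawn from a distribution $p=(p_{ij})$, and the label $y\in[-1,1]$ has an arbitrary conditional law. For a loss $\ell$, the risk of a matrix is $L(X)=\E\,\ell(X_{ij},y)$. The {\em excess risk} of a learning rule with output $\hat X$ is $\E L(\hat X)-\min_{M\in\cS_r}L(M)$. We study the rule
\begin{equation}\label{eq:erm}
\hat X\in\arg\min\Big\{\sum_{s=1}^m\ell(X_{i_sj_s},y_s)\;:\;X\in\cM_r\Big\},
\end{equation}
which is a semidefinite program for the absolute loss $\ell(x,y)=|x-y|$.

To state the rate, let $g(z)=\min\{z,\sqrt{z/m}\}$. This function is concave and increasing, with $g(0)=0$. For a nonnegative vector $x\in\R^n$, let $x\down_k$ be its $k$-th largest entry, with ties broken in a fixed way. We call the first $r$ entries in this order the {\em head} and the others the {\em tail}, and we write $\tau(x)=\frac1r\sum_{k>r}x\down_k$. Define
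\[
\psi(x)=\sum_{k=1}^r g(x\down_k)+r\,g\big(\tau(x)\big),
\qquad
\Psi=\sum_{i=1}^n\psi(p_{i\cdot})+\sum_{j=1}^n\psi(p_{\cdot j}),
\]
where $p_{i\cdot}$ and $p_{\cdot j}$ are the rows and columns of $p$.

\begin{proposition}\label{prop:learn}
Fix any $n$, $r$, $m$ and $p$.
\begin{enumerate}
\item[(a)] Suppose that $\ell$ is bounded on $[-1,1]^2$ and $1$-Lipschitz in its first argument. For every law of the labels, the rule \eqref{eq:erm} has excess risk at most $4\Psi$.
\item[(b)] For the absolute loss, every learning rule has excess risk at least $\Psi/87$ for some law of the labels. This includes rules that know $p$ and output arbitrary matrices.
\end{enumerate}
\end{proposition}

Each row and column thus pays separately for its $r$ most likely entries, and pays for its other entries as if they were pooled into $r$ groups of equal mass. By concavity,
\[
g\Big(\sum_kx_k\Big)\le\psi(x)\le\sqrt{2r}\;g\Big(\sum_kx_k\Big),
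\]
so $\Psi\le2\sqrt{2rn/m}$, which recovers the known bound. The true rate can be much smaller. If $p$ is uniform on a set with $\Delta$ entries in each row and column, then $\Psi\asymp\min\{1,\sqrt{n\min\{r,\Delta\}/m}\}$. If both marginals are proportional to $i^{-\alpha}$, with $\alpha\in(1,2)$ and $r$ fixed, then $\Psi\asymp m^{-(1-1/\alpha)}$ for all $n\ge2m^{1/\alpha}$.

The proof of (a) bounds the dual of an intersection of two balls by splitting off the largest coordinates. This device is used for Rademacher sums in \cite{ms} and for the elastic net in \cite{afs}. The proof of (b) combines Assouad's method \cite{tsy} with a random grouping of the columns.

\begin{proof}[{\bf Proof of Proposition \ref{prop:learn}(a)}]
Let $\epsilon_1,\dots,\epsilon_m$ be independent random signs, and let
\[
Z_{ij}=\frac1m\sum_s\epsilon_s\mathbf 1\{(i_s,j_s)=(i,j)\}.
\]
Since $\cS_r\subseteq\cM_r$, symmetrization and the contraction lemma\footnote{If each $f_s$ is $1$-Lipschitz, then $\E\sup_{z\in T}\sum_s\epsilon_sf_s(z_s)\le\E\sup_{z\in T}\sum_s\epsilon_sz_s$ for every bounded $T\subseteq\R^m$. For both tools, see \cite[Ch.~26]{ssbd}.} bound the excess risk by $2\,\E\sup_{X\in\cM_r}\ip XZ$. We show that this expected supremum is at most $2\Psi$.

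Call a row or column $x$ of $p$ {\em heavy} if $\tau(x)>1/m$, and {\em light} otherwise. Let $\Omega$ be the set of positions that lie both in the tail of a heavy row and in the tail of a heavy column.

Outside $\Omega$ we use $|X_{ij}|\le1$. We have $\E|Z_{ij}|\le p_{ij}$ and $\E Z_{ij}^2=p_{ij}/m$, so $\E|Z_{ij}|\le g(p_{ij})$. The head of a row or column $x$ therefore contributes at most $\sum_{k\le r}g(x\down_k)$. The tail of a light one contributes at most $r\tau(x)=r\,g(\tau(x))$. These sets cover the complement of $\Omega$.

On $\Omega$ we use $\|X\|_{\max}\le\sqrt r$. Let $I=\{s:(i_s,j_s)\in\Omega\}$. By (B), the contribution of $\Omega$ is at most
\[
\frac{2\sqrt r}m\,\E\max_{\xi,\eta\in\{\pm1\}^n}\sum_{s\in I}\epsilon_s\,\xi_{i_s}\eta_{j_s}.
\]
For signs, $\xi_i\eta_j=|\xi_i+\eta_j|-1$. Conditionally on the sample, the contraction lemma lets us replace $\xi_{i_s}\eta_{j_s}$ by $\xi_{i_s}+\eta_{j_s}$. The maximum then separates, and the last display is at most
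\[
\frac{2\sqrt r}m\Bigg(\sum_i\E\Big|\sum_{s\in I:\,i_s=i}\epsilon_s\Big|+\sum_j\E\Big|\sum_{s\in I:\,j_s=j}\epsilon_s\Big|\Bigg).
\]
Light rows and columns contribute zero here. A heavy one, $x$, contributes at most
\[
\frac{2\sqrt r}m\sqrt{m\,r\,\tau(x)}=2r\,g\big(\tau(x)\big).
\]
Altogether, each term of $\Psi$ has been used with coefficient at most $2$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:learn}(b)}]
By transposing if necessary, assume that $\sum_i\psi(p_{i\cdot})\ge\Psi/2$. Assign each column $j$ independently and uniformly to a group $k(j)\in\{1,\dots,r\}$, and let $w_{ik}=\sum_{j:k(j)=k}p_{ij}$. We claim that
\begin{equation}\label{eq:hash}
\E\sum_{k=1}^r g(w_{ik})\ge\frac{\psi(p_{i\cdot})}{2e}\qquad\text{for every }i.
\end{equation}

Write $x=p_{i\cdot}$ and $\tau=\tau(x)$. A head entry shares its group with no other head entry with probability $(1-1/r)^{r-1}\ge1/e$. The left side of \eqref{eq:hash} is therefore at least $e^{-1}\sum_{k\le r}g(x\down_k)$. If $x\down_r\ge\tau$, this is also at least $e^{-1}r\,g(\tau)$, and \eqref{eq:hash} follows.

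Otherwise, every tail entry is smaller than $\tau$. Let $\tau T$ be the tail mass assigned to a given group. Then $\E T=1$ and
\[
\E T^2\le1+\frac1{r\tau^2}\sum_{k>r}(x\down_k)^2\le2 .
\]
By concavity and monotonicity, $g(\tau T)\ge g(\tau)\min\{1,T\}\ge g(\tau)(T-T^2/4)$. Thus the left side of \eqref{eq:hash} is at least $r\,g(\tau)/2$. Together with the bound from the head, this proves \eqref{eq:hash}.

Fix a grouping with $\sum_{i,k}g(w_{ik})\ge\Psi/(4e)$, and set $\beta_{ik}=\frac14\min\{1,(mw_{ik})^{-1/2}\}$, so that $w_{ik}\beta_{ik}=g(w_{ik})/4$. For $\sigma\in\{\pm1\}^{n\times r}$, let the label at $(i,j)$ take values $\pm1$ with mean $\beta_{i,k(j)}\sigma_{i,k(j)}$. The matrix with entries $\sigma_{i,k(j)}$ has at most $r$ distinct columns, so it belongs to $\cS_r$.

Clipping $\hat X$ to $[-1,1]$ does not increase its risk, and on this interval $|x-y|=1-xy$ for $y=\pm1$. The excess risk is therefore at least
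\[
\sum_{i,j}p_{ij}\,\beta_{i,k(j)}\,\E\big[1-\sigma_{i,k(j)}\hat X_{ij}\big].
\]
Flipping one sign $\sigma_{ik}$ changes the law of the sample by Kullback--Leibler divergence
\[
m\,w_{ik}\,\beta_{ik}\log\frac{1+\beta_{ik}}{1-\beta_{ik}}\le3m\,w_{ik}\,\beta_{ik}^2\le\frac3{16}.
\]
By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $\sigma$, it follows that $\E[\sigma_{i,k(j)}\hat X_{ij}]\le1/2$ for all $i,j$. Hence some $\sigma$ gives excess risk at least
\[
\frac12\sum_{i,k}w_{ik}\beta_{ik}=\frac18\sum_{i,k}g(w_{ik})\ge\frac{\Psi}{32e}\ge\frac\Psi{87}.\qedhere
\]
\end{proof}

Applying (b) to empirical risk minimization over $\cS_r$ shows that the Rademacher complexity $\E\sup_{X\in\cS_r}\ip XZ$ is at least $\Psi/174$. The Rademacher complexities of $\cS_r$, $\cC_r$ and $\cM_r$ are thus all of order $\Psi$, for every $p$ and $m$.

\section{Summary}

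A max-norm constraint together with an entrywise bound is looser than the convex hull of bounded rank-$r$ matrices by a factor of order $\min\{\sqrt r,\sqrt{\log n}\}$, for every $r\le n^{1/100}$. For agnostic prediction with absolute loss, this looseness costs only a constant, whatever the sampling distribution. The two findings are consistent because the matrix $Y$ that separates the two sets has highly structured signs. Generalization is governed by directions with independent signs, and there the two sets have comparable expected width.

Two questions remain. We have not optimized the exponent $1/100$, but our argument needs $n$ to exceed a power of $r$, and it does not determine $\Gamma(n,r)$ for ranks close to $n$. Also, Proposition \ref{prop:learn}(b) does not extend to strongly convex losses, for which faster rates are possible. We do not know whether $\cC_r$ and $\cM_r$ have the same minimax rate under squared loss for every sampling distribution.

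\end{document}
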